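\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\sfS}{\mathsf S}
\newcommand{\sfA}{\mathsf A}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{Mesh Independence of an Interior-Point Method in Contact Mechanics:\\
Periodic Bodies, Smooth Profiles and Almost Every Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point (IP) methods solve very large frictionless contact problems in a few dozen Newton steps, whereas the available complexity bounds grow like a power of the number of constraints. We prove a mesh-independent bound for a three-dimensional elastic body pressed against a rigid periodic $C^4$ profile. The contact grid is uniform, and the condensed stiffness is assumed to be a consistent, translation-invariant M-matrix whose off-diagonal entries are comparable to the inverse cube of the distance. We verify this for the staggered-grid discretization of a sufficiently thick, laterally periodic, isotropic block, for every Poisson ratio. For almost every applied load, the primal-dual log-barrier method, with exact linear solves and a backtracking line search that preserves centrality, reaches tolerance $\varepsilon$ in at most $C\log(1/\varepsilon)$ Newton steps. The constant depends on the data, including the load, but not on the mesh or on $\varepsilon$. No strict complementarity and no property of the contact set is assumed. The main estimate says that, under the same hypotheses, the pressure at each node increases by at most a fixed factor along the central path. We also show that some regularity of the data is needed: on rough, mesh-dependent profiles of bounded height, the same method can require at least $h^{-1/4}/4$ steps.
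\end{abstract}

\section{Introduction}

The cost of a contact simulation with an interior-point (IP) method is the number of Newton steps multiplied by the cost of a linear solve. Petrides et al.~\cite{AMGF} address the second factor with their preconditioner, algebraic multigrid with filtering (AMGF). For the first factor they weight the logarithmic barrier by a lumped mass matrix, following \cite{Petra}, and report excellent behavior. In their two-block test, the average number of IP iterations rises only from 16 to 23 while the number of constraints rises from 81 to 66,049. In this paper, we prove for a periodic contact problem with a smooth profile that, at almost every load, the number of iterations stays bounded under mesh refinement.

Existing complexity theory is far from these observations. For a monotone complementarity problem with $m$ constraints, path following needs $O(\sqrt m\log(1/\varepsilon))$ steps \cite{KMY}. The closest earlier result is due to Vladu \cite{Vladu}, who replaces $\sqrt m$ by $m^{1/3}$, up to logarithms, when the Hessian is an M-matrix. On a contact surface with mesh size $h$, these factors are $h^{-1}$ and $h^{-2/3}$. Function-space analyses of IP methods exist in optimal control \cite{Weiser,UU,KU}. They use smoothing properties of the state equation for which contact has no counterpart, since the gap is controlled only in $H^{1/2}$. Uniform strict complementarity is also unavailable, because gap and pressure both vanish at the edge of the contact zone.

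The question is delicate for other Newton methods too. Primal-dual active set counts grow under refinement \cite{PH}. For proximal Galerkin methods there is theoretical and experimental evidence of mesh-independent behavior \cite{KS,PB}. Solvers of linear or nearly linear complexity are known for the Signorini problem \cite{Schoberl} and for obstacle problems on graphs \cite{CPW}, but they are based on projections and do not bound the number of barrier steps.

Our main result, Theorem~\ref{thm:main}, removes the dependence on $m$ altogether. It concerns periodic $C^4$ profiles and uniform grids on which the condensed stiffness has the sign pattern and decay of the elastic half-space (Assumption~\ref{ass:S}). For every load outside a single null set, the number of Newton steps per barrier value is bounded, uniformly over all meshes and all barrier values. The barrier and the Newton matrices have the form used in \cite{AMGF}. The step length comes from backtracking in the symmetric neighborhood of the central path \cite{CG}. The theorem covers a volume discretization of three-dimensional elasticity. It does not cover the mortar finite elements or the filter line search of \cite{AMGF}.

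The proof rests on a pointwise property of the central path. In general, the components of a central path are monotone up to a factor of order $m$; see Vavasis and Ye \cite{VY} for linear programs. Under our hypotheses this factor is a constant (Theorem~\ref{thm:pressure}). Several tools come from free boundary theory. Exceptional loads are discarded along a monotone family, as in the generic regularity results \cite{FRS,FR,FT}; here a Sard-type argument as in \cite{Bates} suffices. Directional monotonicity near the contact edge is central in \cite{CRS}. The estimates for the Newton matrix adapt arguments for nonlocal equations from \cite{CS,Silvestre,BKK}. We prove the discrete versions that we need, uniformly in the mesh and the barrier parameter.

Section~\ref{sec:problem} formulates the contact problem. Section~\ref{sec:ip} gives the algorithm and the main theorem, and Section~\ref{sec:model} verifies the hypothesis for an elastic block. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:rough} gives the lower bound for rough profiles, and Section~\ref{sec:concl} concludes.

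\section{Contact problem formulation}\label{sec:problem}

\subsection{Grid and condensed stiffness}

The contact surface is the torus $\T=(\R/\Z)^2$. For $h=1/N$ with $N\ge4$, the grid $\T_h=(h\Z/\Z)^2$ has $m=h^{-2}$ nodes. We write $|\cdot|$ for the maximum norm and for the distance it induces on $\T$, and $B_R(x)=\{y:|y-x|<R\}$. For grid functions and sets of nodes,
\[
\int f:=h^2\sum_{x\in\T_h}f(x),\qquad |E|:=\int\one_E,\qquad
\delta_y^2f(x):=f(x+y)+f(x-y)-2f(x).
\]
Products, quotients and inequalities of grid functions are taken node by node. Eliminating all unknowns except the normal displacement of the surface leaves a stiffness operator $\sfS=\sfS_h$.

\begin{assumption}[condensed stiffness]\label{ass:S}
We have $\sfS u(x)=\int k(y)\,(u(x)-u(x+y))\,dy$, where $k=k_h$ is even, $k(0)=0$, and
\[
c_0^{-1}|y|^{-3}\le k(y)\le c_0|y|^{-3}\qquad(y\ne0)
\]
with $c_0$ independent of $h$. For each $n\in\Z^2\setminus\{0\}$, the symbol
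$\widehat S_h(n)=\int k(y)(1-\cos2\pi n\cdot y)\,dy$ tends to a limit $\widehat S(n)>0$ as $h\to0$.
\end{assumption}

\begin{assumption}[smooth profile]\label{ass:psi}
The height $\psi$ of the rigid obstacle belongs to $C^4(\T)$.
\end{assumption}

We split $\sfS=\sfS_{<r}+\sfS_{\ge r}$ according to whether $|y|<r$ or $|y|\ge r$. Summing over shells gives
\begin{equation}\label{eq:shell}
\int_{|y|<r}k(y)|y|^2\le Cr,\qquad \int_{|y|\ge r}k\le \frac Cr,\qquad
\int_{|y|\ge r}k\ge \frac cr\quad\text{if } h\le r\le\tfrac14 .
\end{equation}
Since $\sfS_{<r}\phi=-\frac12\int_{|y|<r}k(y)\,\delta_y^2\phi\,dy$, every $\phi\in C^2(\T)$ satisfies
\begin{equation}\label{eq:smooth}
|\sfS_{<r}\phi|\le Cr\|\nabla^2\phi\|_\infty,\qquad |\sfS\phi|\le C\|\nabla^2\phi\|_\infty .
\end{equation}
Put $F=\sfS\psi$. Applying \eqref{eq:smooth} to $\psi$ and its differences, we fix $M\ge1$, independent of $h$, with
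\begin{equation}\label{eq:M}
|F|\le M,\qquad |F(\cdot+y)-F|\le M|y|,\qquad |\delta^2_yF|\le M|y|^2 .
\end{equation}

\subsection{The constrained problem}

The \emph{load} $t>0$ is the mean contact pressure. The surface displacement $u$, which includes the rigid approach of the body, solves
\begin{equation}\label{eq:qp}
\min_u\ \mathcal E_h(u):=\frac12\int u\,\sfS u+t\int u\qquad\text{s.t.}\quad u\ge\psi .
\end{equation}
In terms of the gap $s=u-\psi$ and the pressure $z$, the optimality conditions are
\[
z=\sfS s+F+t,\qquad s\ge0,\quad z\ge0,\quad sz=0 .
\]
We call $(s,z)$ \emph{strictly feasible} if the first equation holds and $s,z>0$. Then $\int z=t$, and by convexity
\begin{equation}\label{eq:gap}
\mathcal E_h(\psi+s)\le\mathcal E_h(\phi)+\int sz\qquad\text{for all }\phi\ge\psi .
\end{equation}

\section{Interior-point method}\label{sec:ip}

For $\mu>0$, the mass-weighted barrier functional $\mathcal E_h(\psi+s)-\mu\int\log s$ is strictly convex and has compact sublevel sets. Its minimizer defines the \emph{central point} $(s_\mu,z_\mu)$, the strictly feasible pair with $s_\mu z_\mu=\mu$. We write $s_{\mu,t}$ when the load varies.

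\begin{lemma}[central points]\label{lem:basic}
Suppose Assumptions~\ref{ass:S} and~\ref{ass:psi} hold.
\begin{enumerate}
\item[(a)] If $s^1,s^2>0$ and $s^1(\sfS s^1+F+t)\le\mu\le s^2(\sfS s^2+F+t)$, then $s^1\le s^2$.
\item[(b)] $z_\mu\le M+t$, $\ |s_\mu(x)-s_\mu(x')|\le C|x-x'|$ and $s_\mu\le\mu/t+C$, where $C$ depends only on $\psi$.
\item[(c)] $z_{\tilde\mu}\le 2m\,z_\mu$ whenever $\tilde\mu\le\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a positive maximum of $s^1-s^2$ we would have $0\le\sfS(s^1-s^2)\le\mu/s^1-\mu/s^2<0$.

(b) The maximum of $z_\mu$ occurs at the minimum of $s_\mu$, where $\sfS s_\mu\le0$. This gives the first bound. Next let $u=\psi+s_\mu$ and $a=\|\psi(\cdot+y)-\psi\|_\infty$. The function $s^2=u(\cdot+y)+a-\psi$ is at least $s_\mu(\cdot+y)$ and has pressure $z_\mu(\cdot+y)$. By (a), $u\le u(\cdot+y)+a$, which gives the second bound. The third follows because $\int z_\mu=t$ forces $\min s_\mu\le\mu/t$.

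(c) Since $\sfS$ is positive semidefinite, $\int(s_\mu-s_{\tilde\mu})(z_\mu-z_{\tilde\mu})\ge0$. Hence $\mu\int z_{\tilde\mu}/z_\mu=\int s_\mu z_{\tilde\mu}\le2\mu$.
\end{proof}

At a strictly feasible pair, the Newton direction for the equation $sz=\mu$ is given by
\begin{equation}\label{eq:newton}
\sfA\hat s=\mu/s-z,\qquad \hat z=\sfS\hat s,\qquad \sfA:=\sfS+\operatorname{diag}(z/s).
\end{equation}
The matrix $\sfA$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Therefore $\sfA^{-1}\ge0$ entrywise.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (IP-Newton method). Input: reduction factor $\sigma\in(0,1)$, tolerance $\varepsilon>0$.
\begin{enumerate}
\item Set $u_0=2\|\psi\|_\infty+1$, $\ s=u_0-\psi$, $\ z=t$, $\ \mu=tu_0$.
\item If $\mu\le\varepsilon$, stop. Otherwise replace $\mu$ by $\sigma\mu$.
\item While $\|sz-\mu\|_\infty>\mu/2$, solve \eqref{eq:newton} and replace $(s,z)$ by $(s^+,z^+)=(s,z)+\alpha(\hat s,\hat z)$. Here $\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
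\[
s^+>0,\qquad s^+z^+\ge\mu/2,\qquad \|s^+z^+-\mu\|_\infty\le(1-\alpha/2)\|sz-\mu\|_\infty .
\]
\item Return to step 2.
\end{enumerate}}}
\medskip

The starting point satisfies $\|sz-\mu\|_\infty\le\mu/2$. Hence all iterates are strictly feasible and
\begin{equation}\label{eq:nbhd}
\mu/2\le sz\le\Gamma\mu,\qquad \Gamma:=3/(2\sigma).
\end{equation}

\begin{theorem}[mesh-independent iteration count]\label{thm:main}
Suppose Assumptions~\ref{ass:S} and~\ref{ass:psi} hold. There is a Lebesgue null set $\mathcal N\subset(0,\infty)$ with the following property. For every load $t\notin\mathcal N$ and every $\sigma\in(0,1)$ there is a constant $C$ such that, on every mesh and for every $\varepsilon\in(0,\frac12]$, Algorithm~1 takes at most $C$ Newton steps for each value of $\mu$, and at most
\[
C\log(1/\varepsilon)
\]
Newton steps in total. The output is strictly feasible, satisfies $sz\le\frac32\varepsilon$ at every node, and has energy within $\frac32\varepsilon$ of the minimum in \eqref{eq:qp}.
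\end{theorem}

The set $\mathcal N$ consists of the critical loads of Definition~\ref{def:regular}. It depends on neither $h$ nor $\varepsilon$.

\section{An elastic block as model problem}\label{sec:model}

Consider a homogeneous isotropic block $\T\times(0,H)$, where $H$ is an integer. A frictionless rigid plate on the top face presses it against the profile with mean pressure $t$. Let $E$, $G$ and $\nu\in(-1,\frac12)$ be its Young modulus, shear modulus and Poisson ratio. We choose units in which $E^*:=E/(1-\nu^2)=2$.

We use the staggered grid \cite{Virieux} with cubic cells of side $h$. Each cell face carries its normal displacement. Centered differences give the normal strains at cell centers and the shear strains at edge midpoints. The discrete energy is $h^3$ times the sum of the corresponding terms of the elastic energy density, with the vertical shear terms omitted on the two frictionless faces. The mean horizontal displacement is fixed, and the centers of the bottom faces are identified with $\T_h$.

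Let $\mathsf K$ be the stiffness matrix and let $\mathsf J$ extract the bottom displacements. The IP-Newton matrix is $\mathsf K+\mathsf J^\top\mathsf D\mathsf J$ with $\mathsf D=h^2\operatorname{diag}(z/s)$, as in \cite{AMGF}. Its Schur complement on $\T_h$ is $h^2\sfA$. Newton steps preserve the linear equilibrium equations, so from an equilibrated start the volume iteration coincides with Algorithm~1.

\begin{proposition}[elastic block]\label{prop:block}
There is an absolute constant $H_0$ such that, for $H\ge H_0$ and every $\nu$, this discretization condenses to \eqref{eq:qp} and satisfies Assumption~\ref{ass:S}. The half-space discretization $\sfS=(-\Delta_h)^{1/2}$, where $\Delta_h$ is the five-point Laplacian, also satisfies Assumption~\ref{ass:S}.
\end{proposition}

\begin{proof}
Expand in horizontal Fourier modes $n\in(-N/2,N/2]^2$. For $n=0$, eliminating the plate position and the interior unknowns leaves $t\int u$ plus a constant.

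For $n\ne0$ we work in lattice units. Horizontal differences act as multiplication by $2i\sin(\pi n_jh)$. Put $\lambda=4\sum_j\sin^2(\pi n_jh)$. After a horizontal rotation, the transverse displacement decouples and a plane strain problem on $\ell=H/h$ layers remains. Its normal stresses $\sigma^1_j,\sigma^3_j$, $0\le j<\ell$, and shear stresses $\tau_j$, with $\tau_0=\tau_\ell=0$, balance a surface pressure $p$ if and only if
\[
\sqrt\lambda\,\sigma^1_j=\tau_{j+1}-\tau_j,\qquad
\sqrt\lambda\,\tau_j=\sigma^3_{j-1}-\sigma^3_j\quad(0<j<\ell),\qquad \sigma^3_0=-p .
\]
Write $\sigma^3=-\lambda\phi$. Then $\sigma^1=-\mathsf N\phi$, where $\mathsf N$ is the Laplacian of the path with $\ell$ vertices, and $\sum\tau_j^2=\lambda\phi^\top\mathsf N\phi=\sum\sigma_j^1\sigma_j^3$. The complementary energy is therefore
\[
\frac1{2E^*}\sum(\sigma^1_j+\sigma^3_j)^2+\frac1{2G}\sum(\tau_j^2-\sigma^1_j\sigma^3_j)
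=\frac1{2E^*}\|(\mathsf N+\lambda)\phi\|_2^2 .
\]
Minimizing subject to $\phi_0=p/\lambda$ gives the stiffness $-E^*\lambda^2g'(\lambda)$, where $g(\lambda)=[(\mathsf N+\lambda)^{-1}]_{00}$. With $\lambda=4\sinh^2(\kappa/2)$, we have $g=\frac12(\coth\frac\kappa2\coth\ell\kappa-1)$. Thus
\[
\widehat S_h(n)=\frac2h\Big(\tanh\frac\kappa2\,\coth\ell\kappa+\frac{\ell\lambda}{2\sinh^2\ell\kappa}\Big),
\]
which has a positive limit as $h\to0$.

For $H=\infty$ the bracket equals
\[
\sqrt{\frac{\lambda}{\lambda+4}}=\int_0^\infty(1-e^{-\lambda\tau})\rho(\tau)\,d\tau,\qquad
\rho(\tau)=\frac1\pi\int_0^4e^{-a\tau}\sqrt{\frac a{4-a}}\,da\asymp(1+\tau)^{-3/2}.
\]
The heat kernel $p_\tau$ of $\Z^2$ satisfies the following standard consequences of its Gaussian bounds \cite{Delmotte}: for $j\ne0$,
\begin{equation}\label{eq:heat}
p_\tau(0)\le\frac C{1+\tau},\qquad p_\tau(j)\le\frac{C\tau}{(\tau+|j|^2)^2},\qquad
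p_\tau(j)\ge\frac c\tau\quad\text{if }\tau\ge|j|^2 .
\end{equation}
Hence $\int_0^\infty p_\tau(j)\rho(\tau)\,d\tau\asymp|j|^{-3}$. Rescaling and periodizing gives $k(y)\asymp|y|^{-3}$. The same argument with $\rho(\tau)=\tau^{-3/2}/(2\sqrt\pi)$ treats $(-\Delta_h)^{1/2}$.

Finally, $\kappa\asymp h|n|$. So for finite $H$ the symbol changes by at most $C|n|(1+H|n|)e^{-cH|n|}$, and the kernel changes by at most $Ce^{-cH}$, uniformly in $y$ and $h$. For large $H$ this preserves the two-sided bound.
\end{proof}

\section{Analysis of the central path}\label{sec:analysis}

Assumptions~\ref{ass:S} and~\ref{ass:psi} hold throughout this section. Constants $c,C>0$ may depend on the family $(\sfS_h)$, on $\psi$ and on the load, but never on $h$, $\mu$, a node or a radius. The central result replaces the factor $2m$ in Lemma~\ref{lem:basic}(c) by a constant.

\begin{theorem}[pressure estimate]\label{thm:pressure}
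For almost every $t>0$ there is $\Lambda\ge1$ such that, on every mesh,
\[
z_{\tilde\mu}\le\Lambda z_\mu\qquad\text{for all }0<\tilde\mu\le\mu .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:pressure}]
Let $(s,z)$ satisfy \eqref{eq:nbhd}, and let $(\bar s,\bar z)$ be the central point for $4\Gamma\mu$. Theorem~\ref{thm:pressure} and Lemma~\ref{lem:basic}(a) give $\bar s\le8\Gamma\Lambda s_{\mu/2}\le8\Gamma\Lambda s$. Moreover,
\[
\sfA(\bar s-s)=\bar z+\frac zs\,\bar s-2z\ge2\sqrt{4\Gamma\mu\,z/s}-2z\ge2z .
\]
Thus $\sfA^{-1}z\le\bar s/2\le4\Gamma\Lambda s$. Since $|\mu/s-z|\le z$, equation \eqref{eq:newton} yields
\[
|\hat s|\le4\Gamma\Lambda s,\qquad |\hat z|\le5\Gamma\Lambda z,\qquad
|\hat s\hat z|\le Q\mu,\quad Q:=20\Gamma^3\Lambda^2 .
\]
Now $s^+z^+=(1-\alpha)sz+\alpha\mu+\alpha^2\hat s\hat z$. If $\|sz-\mu\|_\infty>\mu/2$, every $\alpha\le1/(4Q)$ passes the three tests in step 3. The accepted step is therefore at least $1/(8Q)$, and step 3 ends after at most $1+16Q\log(2\Gamma)$ solves. The initial $\mu$ does not depend on $h$, which gives the total count. The energy bound follows from \eqref{eq:gap}.
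\end{proof}

The proof of Theorem~\ref{thm:pressure} compares two sensitivities. From now on, $(s,z)$ is the central point for some $\mu\le1$, and
\[
D=z/s,\qquad \sfA=\sfS+\operatorname{diag}D,\qquad
w=\sfA^{-1}1=-\partial_ts,\qquad v=\sfA^{-1}z=\mu\,\partial_\mu s .
\]
We first bound $v$ by local sums of $w/s$. We then show that, for almost every load, $w$ is controlled by a directional difference of $s$. The sums then telescope, and their contributions decay geometrically with the distance from the point of observation.

\subsection{Estimates for the Newton matrix}

For $h\le R\le1$ let $P_R(y)=c_RR(R+|y|)^{-3}$, where $c_R\asymp1$ is chosen so that $\int P_R=1$. Define
\[
\av f_{x,R}=\int P_R(y-x)f(y)\,dy,\qquad W(x,R)=\av w_{x,R}+R .
\]
For $f\ge0$, moving $x$ by at most $aR$ changes $\av f_{x,R}$ by a factor of at most $(1+a)^3$. We use this without further comment. For $h\le r\le R\le1$ and $y\neq y'$ we also have
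\begin{gather}
k(y-y')\ge cR\,P_R(y)P_R(y'),\qquad P_R\le C\tfrac Rr P_r,\label{eq:P1}\\
k(y)\le \tfrac CR P_R(y)\quad\text{and}\quad P_r(y)\le C\tfrac rR P_R(y)\qquad\text{if }|y|\ge R/2.\label{eq:P2}
\end{gather}
The first inequality follows from $|y-y'|\le(R+|y|)(R+|y'|)/R$, and the others are immediate.

\begin{lemma}[local bound]\label{lem:local}
Let $h\le R\le1$ and $a\ge0$. If $f\ge0$ on $\T_h$ and $\sfS f\le a$ in $B_R(x)$, then $f(x)\le C(\av f_{x,R}+aR)$.
\end{lemma}

\begin{proof}
We adapt an argument from \cite{CS}. Assume $f(x)>0$, and regard $f$ as a periodic function on $h\Z^2$. Let $b(y)=(1-\|y-x\|_2^2/R^2)_+$, and let $x'$ maximize $b^2f$. Put $\varrho=\max\{\vartheta Rb(x'),h\}$ with a small constant $\vartheta$.

For $|y|<\vartheta Rb(x')$ we have $f(x'\pm y)\le f(x')b(x')^2b(x'\pm y)^{-2}$, and the second derivatives of $b^{-2}$ in this range are at most $CR^{-2}b(x')^{-4}$. By \eqref{eq:shell},
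\[
\sfS_{<\varrho}f(x')\ge-C\vartheta^2f(x')/\varrho .
\]
This also holds if $\varrho=h$, since $\sfS_{<h}=0$. For $|y|\ge\varrho$ we have $k(y)\le CR^2\varrho^{-3}P_R(x'+y-x)$, so
\[
\sfS_{\ge\varrho}f(x')\ge cf(x')/\varrho-CR^2\varrho^{-3}\av f_{x,R}.
\]
For small $\vartheta$, adding the two bounds gives $f(x')\le C(a\varrho+R^2\varrho^{-2}\av f_{x,R})$. Multiply by $b(x')^2$ and use $f(x)\le b(x')^2f(x')$.
\end{proof}

\begin{lemma}[response to localized forces]\label{lem:green}
Let $h\le r\le R\le1$. Then
\begin{equation}\label{eq:W}
w(x)\le CW(x,R)\le C',\qquad c\,W(x,r)\le W(x,R)\le C\tfrac Rr\,W(x,r).
\end{equation}
Moreover, for every set of nodes $E$,
\begin{equation}\label{eq:green}
\av{\sfA^{-1}(z\one_E)}_{x,R}\le
C\min\Big\{\Big(\frac{\mu|E|}R\Big)^{1/2},\ \frac{\mu}{R\,W(x,R)}\int_E\frac ws\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|f\|_\sfA^2=\int f\sfA f=\frac12\iint k(y-y')(f(y)-f(y'))^2+\int Df^2$. By Jensen's inequality and \eqref{eq:P1},
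\[
|\av f_{x,R}-\av f_{x,2R}|^2\le CR^{-1}\|f\|_\sfA^2\qquad(R\le\tfrac12).
\]
For $R>\frac12$, compare $P_R$ in the same way with the bounded probability density $z/t$. Since $s\le C$, we also have $(\int fz/t)^2\le C\int Df^2$. Summing over dyadic radii gives
\begin{equation}\label{eq:sob}
|\av f_{x,R}|\le CR^{-1/2}\|f\|_\sfA .
\end{equation}

\emph{Bounds on $W$.} Since $\sfS w\le1$, Lemma~\ref{lem:local} gives $w(x)\le CW(x,R)$. Using this on $B_R(x)$ and \eqref{eq:P2} outside, we get $W(x,r)\le CW(x,R)$. The reverse bound follows from \eqref{eq:P1}. By \eqref{eq:sob}, $\|w\|_\sfA^2=\int w\le C\av w_{x,1}\le C\|w\|_\sfA$. Hence $W(x,1)\le C$, and \eqref{eq:W} follows.

\emph{Bounds on the response.} Let $P=P_R(\cdot-x)$ and $g=\sfA^{-1}P$. By symmetry, the left side of \eqref{eq:green} equals $\int_Ezg$. By \eqref{eq:sob}, $\|g\|_\sfA^2=\av g_{x,R}\le C/R$. Since $z^2/D=\mu$, the Cauchy--Schwarz inequality gives the first bound.

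For the second, let $\beta=\max g/w$ be attained at $y$. The function $\beta w-g$ is nonnegative and vanishes at $y$. By \eqref{eq:P1},
\[
\beta-P(y)=\sfA(\beta w-g)(y)\le-cRP(y)\big(\beta\av w_{x,R}-\av g_{x,R}\big).
\]
Divide by $P(y)\le CR^{-2}$ to obtain $\beta R\,W(x,R)\le C$. Finally, $zg\le\beta\mu w/s$.
\end{proof}

\begin{lemma}[translations]\label{lem:shift}
Let $x,x'$ be nodes, $y\in h\Z^2$, $t'>0$, and let $n\ge1$ be an integer. Then
\begin{gather}
|s(x)-s(x')|\le M|x-x'|\max\{w(x),w(x')\},\label{eq:lip}\\
\big(t-t'-M|ny|^2\big)\,w(x)\le n\big(s(x+y)-s(x)\big)+s_{\mu,t'}(x-ny).\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
The convex function $a\mapsto\mu/a$ lies above its tangent at $s$. Subtracting the equations of the two central points therefore gives
\[
\sfA\big(s_{\mu,t'}(\cdot+y)-s\big)\ge t-t'-\big(F(\cdot+y)-F\big).
\]
For $t'=t$ we obtain $s(\cdot+y)-s\ge-M|y|w$, which implies \eqref{eq:lip}. Next, add $n$ times the inequality for $(t,y)$ to the inequality for $(t',-ny)$. The terms in $F$ combine to
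\[
n\big(F(\cdot+y)-F\big)+F(\cdot-ny)-F=\sum_{j=0}^{n-1}(n-j)\,\delta_y^2F(\cdot-jy)\le M|ny|^2 .
\]
Applying $\sfA^{-1}$ and dropping the term $-s(x)$ gives \eqref{eq:shift}.
\end{proof}

\subsection{Regular loads}

\begin{lemma}[continuum limit]\label{lem:limit}
For each $t>0$ there is a Lipschitz function $g_t\ge0$ on $\T$ such that $\max_{\T_h}|s_{\mu,t}-g_t|\to0$ as $(h,\mu)\to(0,0)$.
\end{lemma}

\begin{proof}
Let $\mathcal E(u)=\frac12\sum_{n\ne0}\widehat S(n)|\hat u(n)|^2+t\hat u(0)$. If uniformly Lipschitz grid functions $u_h$ converge uniformly to $u$, then $\mathcal E_h(u_h)\to\mathcal E(u)$. Indeed, each discrete Fourier coefficient converges, and the tails are uniformly small because $\widehat S_h(n)\le C|n|$ and $\sum|n|^2|\hat u_h(n)|^2\le C$.

By Lemma~\ref{lem:basic}(b) and the Arzel\`a--Ascoli theorem, every sequence $(h,\mu)\to(0,0)$ has a subsequence along which $\psi+s_{\mu,t}$ converges uniformly. By \eqref{eq:gap}, the limit minimizes $\mathcal E$ over the Lipschitz functions above $\psi$. Two minimizers differ by a constant because $\widehat S(n)>0$, and this constant vanishes because $t>0$.
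\end{proof}

\begin{definition}[regular load]\label{def:regular}
A pair $(x,t)$ with $g_t(x)=0$ is \emph{critical} if there is no pair $(x_1,t_1)$ with
\[
g_{t_1}(x_1)=0\qquad\text{and}\qquad 0<t_1<t-M|x-x_1|^2 .
\]
A load is critical if it belongs to a critical pair, and \emph{regular} otherwise.
\end{definition}

\begin{lemma}[critical loads]\label{lem:sard}
The critical loads form a null set.
\end{lemma}

\begin{proof}
Any two critical pairs satisfy $|t-t'|\le M|x-x'|^2$. So the critical loads lie in the range of a function $T$, defined on a closed set $Z\subset\T$, with $|T(x)-T(x')|\le M|x-x'|^2$. A square of side $r$ has an image of diameter at most $Mr^2$. Hence $T$ maps null sets to null sets, and it suffices to consider the set $Z_1$ of density points of $Z$.

Fix an integer $n$ and $x\in Z_1$. For all small $r$, every ball of radius $r/n$ centered in $B_r(x)$ meets $Z$. Each $y\in Z\cap B_r(x)$ is then joined to $x$ by $n$ steps in $Z$ of length at most $3r/n$, so $|T(y)-T(x)|\le9Mr^2/n$. By the Vitali covering lemma, countably many such balls, of total area bounded by an absolute constant, cover $Z_1$. Thus $T(Z_1)$ has outer measure at most $CM/n$. Let $n\to\infty$.
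\end{proof}

\begin{lemma}[firm contact]\label{lem:firm}
Let $g_{t_1}(x_1)=0$ and $t'>t_1$. There are $\varrho,C>0$ such that $s_{\mu,t'}\le C\mu$ in $B_\varrho(x_1)$ for all sufficiently small $h$ and $\mu$.
\end{lemma}

\begin{proof}
Put $\eta=(t'-t_1)/2$, $\varrho=\min\{\eta/(4M),1/8\}$ and $f=s_{\mu,t_1+\eta}$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:M}, $f(\cdot+y)\le s_{\mu,t_1}$ whenever $M|y|\le\eta$. By Lemma~\ref{lem:limit}, $f\to0$ uniformly on $B_{3\varrho}(x_1)$.

Let $\bar f$ be the grid convolution of $f$ with a fixed smooth nonnegative bump supported in $B_\varrho(0)$, normalized to grid integral one. It is defined on all of $\T$ and tends to zero in $C^2(B_{2\varrho}(x_1))$. Convolving the inequality $\sfS f+F+t_1+\eta>0$ gives $\sfS\bar f+F+t'\ge3\eta/4$.

Take a smooth cutoff $0\le\chi\le1$, supported in $B_{2\varrho}(x_1)$ and equal to one on $B_\varrho(x_1)$. By \eqref{eq:smooth}, $|\sfS(\chi\bar f)|\le\eta/4$ for small $h$ and $\mu$. Then $\phi=(1-\chi)\bar f+2\mu/\eta$ satisfies
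\[
\sfS\phi+F+t'\ge\eta/2\ge\mu/\phi .
\]
Lemma~\ref{lem:basic}(a) gives $s_{\mu,t'}\le\phi$, and $\phi=2\mu/\eta$ on $B_\varrho(x_1)$.
\end{proof}

\begin{lemma}[directional monotonicity]\label{lem:mono}
Let $t$ be regular. There are $L\ge1$, $R_*\in(0,\frac14]$ and $h_*,\mu_*\in(0,1]$ with the following property. For each $x\in\T$ there are linearly independent $e,e'\in\Z^2$ with $|e|,|e'|\le L$ such that, for $h\le h_*$, $\mu\le\mu_*$ and all nodes $y\in B_{R_*}(x)$,
\begin{equation}\label{eq:mono}
\min\{s(y+he),\,s(y+he')\}\ge(1-Lh)\,s(y)+\frac hL\,w(y).
\end{equation}
\end{lemma}

\begin{proof}
Increasing $L$ weakens \eqref{eq:mono}. By compactness of $\T$, it suffices to prove it near each point $x$, with constants that depend on $x$.

If $g_t(x)>0$, then $s\ge c$ near $x$ for small $h$ and $\mu$. Since $s$ is uniformly Lipschitz and $w\le C$, the coordinate vectors work for large $L$.

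If $g_t(x)=0$, take $(x_1,t_1)$ from Definition~\ref{def:regular}. Choose $t'$ with $t_1<t'<t-M|x-x_1|^2$, and let $\varrho$ be given by Lemma~\ref{lem:firm}. The set of $p\in\R^2$ with
\[
x-p\in B_{\varrho/2}(x_1)\qquad\text{and}\qquad M|p|^2<t-t'
\]
is open and nonempty. It therefore contains vectors $ae$ and $ae'$ with $a>0$ and with $e,e'\in\Z^2$ linearly independent. Let $n=\lceil a/h\rceil$, so that $nh\to a$. For $y\in B_{\varrho/4}(x)$ and small $h$ and $\mu$, Lemmas~\ref{lem:firm} and~\ref{lem:basic}(b) give $s_{\mu,t'}(y-nhe)\le C\mu\le Cs(y)$. By \eqref{eq:shift},
\[
c\,w(y)\le n\big(s(y+he)-s(y)\big)+Cs(y).
\]
Divide by $n$, and argue in the same way for $e'$.
\end{proof}

\subsection{Sensitivity to the barrier parameter}

In this subsection $t$ is regular, $h\le h_*$ and $\mu\le\mu_*$. Put $L'=L+3$ and $R_1=R_*/(2L')$. We decrease $h_*$ so that $h_*\le R_1$; in particular $Lh\le\frac12$. The first lemma shows that $W$ grows like a power of the radius beyond the scale on which the gap varies.

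\begin{lemma}[growth estimate]\label{lem:growth}
There is $\gamma\in(0,\frac12]$ such that, for every $a>0$, the conditions $h\le r\le R\le1$ and $s(x)\le a\,rW(x,r)$ imply
\[
W(x,r)\le C_a(r/R)^\gamma\,W(x,R).
\]
\end{lemma}

\begin{proof}
We omit $x$ from $W$. Let $\varrho=br$, where $b\ge2L$ will be chosen in terms of $a$. If $\varrho\ge\min\{R,R_*\}$, then $R/r$ is bounded and \eqref{eq:W} suffices. So assume $\varrho<\min\{R,R_*\}$. The constants in the next two steps do not depend on $a$ or $b$.

\emph{A set on which $w$ is small.} Let $\varrho\le d\le R_*$ and $n=\lfloor d/(2Lh)\rfloor\ge1$. The nodes $x-h(ie+je')$ with $1\le i\le n$ and $0\le j<n$ are distinct and lie in $B_d(x)$. Iterate \eqref{eq:mono} and use $(1-Lh)^{2n}\ge\frac12$. For each $j$ this gives
\[
\frac h{2L}\sum_{i=1}^nw\big(x-h(ie+je')\big)\le s(x).
\]
So at least half of these nodes have $w\le w_0:=16L^2s(x)/\varrho$. After decreasing $c$ to cover $d>R_*$, we obtain
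\begin{equation}\label{eq:dens}
|\{w\le w_0\}\cap B_d(x)|\ge cd^2\qquad(\varrho\le d\le2).
\end{equation}

\emph{Comparison with a power.} As in \cite{Silvestre}, we use a small exponent. Let
\[
\omega(y)=\Big(\varrho^2+\sum_{j=1}^2\sin^2\pi(y_j-x_j)\Big)^{1/2}\asymp\varrho+|y-x| .
\]
For $\gamma\le\frac12$, concavity of $\xi\mapsto\xi^{\gamma/2}$ gives $\delta_{y'}^2(\omega^\gamma)\le C\gamma\,\omega^{\gamma-2}|y'|^2$. The inequality $(1+\xi)^\gamma-1\le2\gamma\sqrt\xi$ gives $\omega^\gamma(\cdot+y')-\omega^\gamma\le C\gamma\,\omega^{\gamma-1/2}|y'|^{1/2}$. Using the first bound for $|y'|<\omega$ and the second otherwise,
\[
\sfS(\omega^\gamma)\ge-C\gamma\,\omega^{\gamma-1}.
\]
Let $f=(w-w_0)_+\one_{B_R(x)}$, and let $\beta=\max f/\omega^\gamma$ be attained at $y$. We claim that $\beta\le CW(R)R^{-\gamma}$. This follows from \eqref{eq:W} if $\beta=0$ or $y\notin B_{R/2}(x)$.

In the remaining case, $\sfS w\le1$ and \eqref{eq:P2} give $\sfS f(y)\le CW(R)/R$. Put $d=\omega(y)\le CR$. On the set in \eqref{eq:dens} we have $f=0$ and $k(\cdot-y)\ge cd^{-3}$, and $\omega\ge cd$ on at least half of that set. Therefore
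\[
\sfS f(y)=\beta\,\sfS(\omega^\gamma)(y)+\int k(y'-y)(\beta\omega^\gamma-f)(y')\,dy'
\ge\beta(c-C\gamma)\,d^{\gamma-1},
\]
with $c$ and $C$ independent of $\gamma$. Fix $\gamma$ so that $C\gamma\le c/2$. The claim follows.

\emph{Conclusion.} We now have $w\le w_0+CW(R)(\omega/R)^\gamma$ in $B_R(x)$. Averaging at scale $\varrho$, and using \eqref{eq:P2} outside $B_R(x)$, gives
\[
W(\varrho)\le w_0+C(\varrho/R)^\gamma W(R).
\]
By the hypothesis and \eqref{eq:W}, $w_0\le C(a/b)W(\varrho)$. Choose $b$ so large that $w_0\le W(\varrho)/2$, and use $W(r)\le CW(\varrho)$.
\end{proof}

\begin{lemma}[telescoping estimate]\label{lem:tele}
Let $h\le R\le R_1$. Let $s_{\max}$ be the maximum of $s$ and $z_{\rm avg}$ the mean of $z$ over $B_{L'R}(x)$. Then
\[
\int_{B_{2R}(x)}\frac ws\le
CR\Big(1+\log\frac{s_{\max}z_{\rm avg}}\mu+\Big(\frac h\mu\Big)^{1/2}\Big(\frac hR\Big)^{\gamma}W(x,R)\Big).
\]
\end{lemma}

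\begin{proof}
Take $e$ from Lemma~\ref{lem:mono}. On $B_{R_*}(x)$,
\[
q(y):=\frac{s(y+he)}{(1-Lh)\,s(y)}\ge1+\frac{h\,w(y)}{L\,s(y)} .
\]
Call a node \emph{steep} if $q>4$ there.

\emph{Nodes that are not steep.} At these nodes $w/s\le3Lh^{-1}\log q$. Let $0\le\chi\le1$ equal one on $B_{2R}(x)$, vanish outside $B_{3R}(x)$, and have Lipschitz constant $1/R$. Since $\log q\ge0$, the contribution of these nodes is at most
\[
\frac{3L}h\int\chi\log q
\le\frac{3L}h\int\big(\chi(\cdot-he)-\chi\big)\log\frac s{s_{\max}}+CR^2
\le\frac CR\int_{B_{L'R}(x)}\log\frac{s_{\max}z}\mu+CR^2 .
\]
Jensen's inequality gives the first two terms of the claim.

\emph{Steep nodes.} At a steep node $y\in B_{2R}(x)$, \eqref{eq:lip} gives $s(y)\le s(y+he)-s(y)\le ChW(y,h)$. By Lemma~\ref{lem:growth}, $W(y,h)\le C(h/R)^\gamma W(x,R)$. The equation $\sfA w=1$ at $y$ gives $(D(y)+c/h)\,w(y)\le CW(y,h)/h$. Since $D=\mu/s^2$,
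\[
\frac{w(y)}{s(y)}\le C\Big(\frac hR\Big)^\gamma W(x,R)\,\frac{s(y)}{s(y)^2+\mu h}.
\]
The ball $B_{2R}(x)$ splits into at most $CR/h$ chains $y_j=y_0+jhe$. Along a chain, the sequence $(1-Lh)^{-j}s(y_j)$ is increasing, is comparable to $s(y_j)$, and grows by a factor of at least $4$ after each steep node. Summing two geometric series, the steep nodes of one chain satisfy $\sum s/(s^2+\mu h)\le C(\mu h)^{-1/2}$. Multiplying by the weight $h^2$ and by the number of chains gives the last term.
\end{proof}

\begin{lemma}[sensitivity estimate]\label{lem:sens}
For each node $x$ there is $r\in[h,1]$ such that
\[
-\sfS_{<r}s(x)\le C\Big(z(x)+\frac{s(x)}r\Big),\qquad
v(x)+\av v_{x,r}\le C\big(\sqrt{\mu r}+r\,z(x)\big).
\]
\end{lemma}

\begin{proof}
All balls are centered at $x$, and $W(R)=W(x,R)$. Let $\mathcal R=\{2^jh:j\ge0\}\cap[h,1]$. For a small constant $c_1$, let $r$ be the smallest element of $\mathcal R$ with
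\begin{equation}\label{eq:r}
rW(r)\ge c_1s(x).
\end{equation}
It exists because $s\le C$ and $W(R)\ge R$. If $r>h$, minimality and \eqref{eq:W} give $rW(r)\le Cc_1s(x)$. By \eqref{eq:lip}, we can then fix $c_1$ so that $s\ge s(x)/2$, and hence $z\le2z(x)$, on $B_{2L'r}$.

\emph{Bound on the pressure.} Let $\zeta=z-\sfS_{<r}s=F+t+\sfS_{\ge r}s$, and let $r\le R\le1$. By \eqref{eq:M}, \eqref{eq:lip}, \eqref{eq:P2} and \eqref{eq:W},
\[
|\zeta(x')-\zeta(x)|\le C\,\frac{|x'-x|}r\big(W(x',r)+W(x,r)\big)\le C\frac RrW(R)\qquad(x'\in B_{2L'R}).
\]
Choose a smooth $\varphi_R\ge0$ with grid integral one, supported in $B_{2L'R}$, such that $\varphi_R\ge cR^{-2}$ on $B_{L'R}$ and $|\nabla^2\varphi_R|\le CR^{-4}$. By \eqref{eq:smooth} and \eqref{eq:lip},
\[
\Big|\int\varphi_R\,\sfS_{<r}s\Big|=\Big|\int(s-s(x))\,\sfS_{<r}\varphi_R\Big|\le CW(R).
\]
Hence $|\int\varphi_Rz-\zeta(x)|\le C(R/r)W(R)$. If $r>h$, taking $R=r$ gives
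\[
\zeta(x)\le2z(x)+CW(r)\le2z(x)+Cs(x)/r .
\]
If $r=h$, then $\zeta=z$. This proves the first assertion. In both cases, \eqref{eq:W}, \eqref{eq:lip} and \eqref{eq:r} now give, on $B_{L'R}$,
\begin{equation}\label{eq:sz}
z_{\rm avg}\le C(R/r)^2\big(z(x)+W(r)\big),\qquad s_{\max}\le C(R/r)^2\,rW(r).
\end{equation}

\emph{Splitting of $v$.} Write $v=\sum_{R\in\mathcal R}v_R$, where $v_h=\sfA^{-1}(z\one_{B_{2h}})$ and $v_R=\sfA^{-1}(z\one_{B_{2R}\setminus B_R})$ for $R>h$. Put
\[
d(R)=\av{\sfA^{-1}(z\one_{B_{2R}})}_{x,R}.
\]
For $R>h$ we have $\sfS v_R\le0$ in $B_R$, so Lemma~\ref{lem:local} gives $v_R\le Cd(R)$ on $B_{R/2}$. For $R=h$ the same holds because $h^2P_h(0)\ge c$. By \eqref{eq:P2}, it follows that $\av{v_R}_{x,r}\le Cd(R)$ for $R>r$. Also $\sum_{R\le r}\av{v_R}_{x,r}=d(r)$. The first bound in \eqref{eq:green} gives $d(R)\le C\sqrt{\mu R}$, which we use for $R\le r$. Thus
\begin{equation}\label{eq:split}
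v(x)+\av v_{x,r}\le C\sqrt{\mu r}+C\sum_{R\in\mathcal R,\ R>r}d(R).
\end{equation}

\emph{Large radii.} Set $a=W(r)\sqrt{r/\mu}$ and $b=rW(r)z(x)/\mu$. By \eqref{eq:r}, $b\ge c_1$. We claim that, for $R>r$,
\begin{equation}\label{eq:dR}
d(R)\le\frac{C\mu}{W(R)}\log\Big(2+(a^2+b)\frac{R^4}{r^4}\Big)+C\sqrt{\mu h}\,\Big(\frac hR\Big)^\gamma .
\end{equation}
For $R\le R_1$ this follows from the second bound in \eqref{eq:green}, Lemma~\ref{lem:tele} and \eqref{eq:sz}. For $R>R_1$, cover $\T_h$ by a bounded number of balls of radius $2R_1$ and apply Lemma~\ref{lem:tele} to each. At these scales $W\asymp1$, and $s,z\le C$. We obtain $d(R)\le C\mu\log(2/\mu)+C\sqrt{\mu h}\,h^\gamma$. This implies \eqref{eq:dR}, because $W(r)\ge r$ gives $1/\mu\le a^2r^{-3}$.

By \eqref{eq:r} and Lemma~\ref{lem:growth}, $W(R)\ge c(R/r)^\gamma W(r)$. Summing \eqref{eq:dR} therefore gives
\[
\sum_{R>r}d(R)\le\frac{C\mu}{W(r)}\log(2+a^2+b)+C\sqrt{\mu h}.
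\]
Finally, $\log(2+a^2+b)\le a+1+b\le C(a+b)$, and $\mu(a+b)/W(r)=\sqrt{\mu r}+rz(x)$. Insert this in \eqref{eq:split}.
\end{proof}

\subsection{Proof of the pressure estimate}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}]
By Lemma~\ref{lem:sard}, we may assume that $t$ is regular. For $h>h_*$, Lemma~\ref{lem:basic}(c) applies. For $\mu>\mu_*$, Lemma~\ref{lem:basic}(b) gives $z_\mu\ge c$ and $z_{\tilde\mu}\le C$. So let $h\le h_*$ and $\tilde\mu\le\mu\le\mu_*$.

Write $(\tilde s,\tilde z)$ for the central point at $\tilde\mu$, and let $f=s-\tilde s$. By Lemma~\ref{lem:basic}(a), $0\le f<s$. Hence $\sfA f=z-\tilde z+Df\le2z$, so that $f\le2v$. Let $x$ maximize $f/s$, with maximum $\beta<1$. The same node maximizes $\tilde z/z=(\tilde\mu/\mu)\,s/\tilde s$. If $\beta\le\frac12$, then $\tilde z\le2z$.

Suppose $\beta>\frac12$, and take $r$ from Lemma~\ref{lem:sens}. Since $\mu=s(x)z(x)$,
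\[
s(x)\le4v(x)\le C\Big(\sqrt{s(x)\cdot rz(x)}+rz(x)\Big).
\]
Thus $s(x)\le Crz(x)$, and so $\sqrt{\mu r}\le Crz(x)$. For $|y|<r$ we use $f(x+y)-f(x)\le\beta(s(x+y)-s(x))$. For $|y|\ge r$ we use $f(x+y)-f(x)\le2v(x+y)$. By \eqref{eq:P2} and Lemma~\ref{lem:sens},
\[
\tilde z(x)-z(x)=-\sfS f(x)\le-\beta\,\sfS_{<r}s(x)+\frac Cr\av v_{x,r}\le Cz(x).\qedhere
\]
\end{proof}

\section{Iteration counts for rough profiles}\label{sec:rough}

Mass weighting and Assumption~\ref{ass:S} do not by themselves give mesh independence. In the following example, many peaks reach contact one after another, and a Newton step can pass only a few of them.

\begin{proposition}[lower bound]\label{prop:rough}
Let $\sfS=(-\Delta_h)^{1/2}$, $t>0$ and $\sigma\in(0,1)$. There is a constant $a$ and, for every sufficiently small $h$, a grid profile $0\le\psi_h\le a+1$ on which Algorithm~1 needs at least $h^{-1/4}/4$ Newton steps for any $\varepsilon\le1$. The same holds for any other choice of step lengths in $(0,1]$ that keeps the iterates strictly feasible and in \eqref{eq:nbhd}.
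\end{proposition}

\begin{proof}
Every iterate satisfies $u=\int u+\mathcal G*z$. Here $\mathcal G=\pi^{-1/2}\int_0^\infty(q_\tau-1)\tau^{-1/2}\,d\tau$, and $q_\tau$ is the heat kernel of $\Delta_h$ with grid integral one. For $\tau\le1$ we have
\[
q_\tau(y)\le\frac C{\tau+h^2+|y|^2},\qquad \int|q_\tau(\cdot+y)-q_\tau|\le\frac{C|y|}{(\tau+h^2)^{1/2}} .
\]
These follow from \eqref{eq:heat}; for the second, note that $p_\tau$ is a product of unimodal one-dimensional kernels. For $\tau\ge1$, the function $q_\tau-1$ and its difference quotients decay exponentially. Hence $\mathcal G(0)>0$ and
\[
-C\le\mathcal G(y)\le\frac C{h+|y|},\qquad \int|\mathcal G(\cdot+y)-\mathcal G|\le C|y|\log\frac1h .
\]
Let $n=\lfloor h^{-1/4}\rfloor$ and $x_i=(i\lfloor h^{-3/8}\rfloor h,0)$ for $1\le i\le n$. Set $\psi_h(x_i)=a_i:=a+i/n$, and $\psi_h=0$ elsewhere. Let $z^0$ equal $z$ off these peaks and zero on them, and define $U=\int u+(\mathcal G*z^0)(0)$.

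\emph{Bounds on the iterates.} At the minimum of $u$ we have $z\le t$. So $u\ge\mu/(2t)$ everywhere, and $z^0\le2\Gamma t$. At a peak, either $s\ge1$ and $z\le\Gamma\mu$, or $u\le a+2$ and $z\le t+u\int k$. Thus $z(x_i)\le C_a/h$. The bounds on $\mathcal G$ give, for small $h$,
\[
\big|s(x_i)-h^2\mathcal G(0)z(x_i)-(U-a_i)\big|\le C_ah^{3/8}\log(1/h)\le1/n .
\]
Since $s(x_i)\cdot h^2\mathcal G(0)z(x_i)\le C_ah$, it follows that
\begin{equation}\label{eq:peak}
U-a_i-\tfrac1n\le s(x_i)\le\big(U-a_i+\tfrac1n\big)_++C_a\sqrt h .
\end{equation}

\emph{First and last iterates.} At the start, $U=2a+3+o(1)$. The peaks carry a total force of at most $C_anh\le t/2$, so some other node has $z\ge t/2$. At termination $\mu\le1$, and $u\le2\Gamma/t$ at that node. Since $\mathcal G\ge-C$, this gives $U\le2\Gamma/t+C\Gamma t$ with an absolute constant $C$. We take this bound as the value of $a$.

\emph{Progress in one step.} By \eqref{eq:newton} and \eqref{eq:nbhd}, $\hat s/s+\hat z/z\le1$. Since $\alpha\hat s/s>-1$, we get $z^+<3z$, and so $s^+\ge s/(6\Gamma)$. As $n\sqrt h\to0$, \eqref{eq:peak} shows that no step leads from $U\ge a_i+2/n$ to $U\le a_i-1/n$. Each of the disjoint intervals $(a_i-1/n,\,a_i+2/n)$, $i=1,4,7,\dots$, therefore contains the value of $U$ at some iterate. This requires at least $n/3$ steps.
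\end{proof}

\section{Conclusions}\label{sec:concl}

We proved that a primal-dual log-barrier method with exact solves and centrality-preserving backtracking converges linearly, at a mesh-independent rate, for frictionless contact with a periodic $C^4$ profile at almost every load. The result holds for all discretizations satisfying Assumption~\ref{ass:S}, including the staggered-grid scheme for a thick elastic block. In this setting, the contact problem costs $O(\log(1/\varepsilon))$ linear systems of the type for which AMGF was designed. Rough, mesh-dependent profiles of bounded height can make the count grow like a power of $1/h$.

The constant in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. We have not determined what happens at critical loads, nor the least smoothness needed. The proof uses translation invariance and the comparison principle. Extending it to unstructured mortar discretizations, to inexact linear solves and to the filter line search remains open.

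\begin{thebibliography}{99}\small

\bibitem{Bates} S.~M. Bates, \emph{Toward a precise smoothness hypothesis in Sard's theorem}, Proc. Amer. Math. Soc. 117 (1993).

\bibitem{BKK} K.~Bogdan, T.~Kulczycki, and M.~Kwa\'snicki, \emph{Estimates and structure of $\alpha$-harmonic functions}, Probab. Theory Related Fields 140 (2008).

\bibitem{CRS} L.~Caffarelli, X.~Ros-Oton, and J.~Serra, \emph{Obstacle problems for integro-differential operators: regularity of solutions and free boundaries}, Invent. Math. 208 (2017).

\bibitem{CS} L.~Caffarelli and L.~Silvestre, \emph{The Evans--Krylov theorem for nonlocal fully nonlinear equations}, Ann. of Math. 174 (2011).

\bibitem{CPW} L.~Chen, R.~Peng, and D.~Wang, \emph{$\ell_2$-norm flow diffusion in near-linear time}, arXiv:2105.14629 (2021).

\bibitem{CG} M.~Colombo and J.~Gondzio, \emph{Further development of multiple centrality correctors for interior point methods}, Comput. Optim. Appl. 41 (2008).

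\bibitem{Delmotte} T.~Delmotte, \emph{Parabolic Harnack inequality and estimates of Markov chains on graphs}, Rev. Mat. Iberoam. 15 (1999).

\bibitem{FR} X.~Fern\'andez-Real and X.~Ros-Oton, \emph{Free boundary regularity for almost every solution to the Signorini problem}, Arch. Ration. Mech. Anal. 240 (2021).

\bibitem{FT} X.~Fern\'andez-Real and C.~Torres-Latorre, \emph{Generic regularity of free boundaries for the thin obstacle problem}, Adv. Math. 433 (2023).

\bibitem{FRS} A.~Figalli, X.~Ros-Oton, and J.~Serra, \emph{Generic regularity of free boundaries for the obstacle problem}, Publ. Math. IH\'ES 132 (2020).

\bibitem{KS} B.~Keith and T.~M. Surowiec, \emph{Proximal Galerkin: a structure-preserving finite element method for pointwise bound constraints}, Found. Comput. Math. (2024).

\bibitem{KMY} M.~Kojima, S.~Mizuno, and A.~Yoshise, \emph{A polynomial-time algorithm for a class of linear complementarity problems}, Math. Program. 44 (1989).

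\bibitem{KU} F.~Kruse and M.~Ulbrich, \emph{A self-concordant interior point approach for optimal control with state constraints}, SIAM J. Optim. 25 (2015).

\bibitem{PB} I.~P.~A. Papadopoulos and P.~D. Brubeck, \emph{Preconditioning proximal Galerkin: mesh and degree robust solvers for variational inequalities}, arXiv:2610.13591 (2026).

\bibitem{PH} I.~P.~A. Papadopoulos and M.~Hinterm\"uller, \emph{Mesh-dependent iteration count growth in primal-dual active set strategies}, arXiv:2607.26622 (2026).

\bibitem{Petra} C.~G. Petra et al., \emph{On the implementation of a quasi-Newton interior-point method for PDE-constrained optimization using finite element discretizations}, Optim. Methods Softw. 38 (2023).

\bibitem{AMGF} S.~Petrides, T.~Hartland, T.~Kolev, C.~S. Lee, M.~Puso, J.~Solberg, E.~B. Chin, J.~Wang, and C.~Petra, \emph{Algebraic multigrid with filtering: an efficient preconditioner for interior point methods in large-scale contact mechanics optimization}, arXiv:2505.18576 (2025).

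\bibitem{Schoberl} J.~Sch\"oberl, \emph{Solving the Signorini problem on the basis of domain decomposition techniques}, Computing 60 (1998).

\bibitem{Silvestre} L.~Silvestre, \emph{H\"older estimates for solutions of integro-differential equations like the fractional Laplace}, Indiana Univ. Math. J. 55 (2006).

\bibitem{UU} M.~Ulbrich and S.~Ulbrich, \emph{Primal-dual interior-point methods for PDE-constrained optimization}, Math. Program. 117 (2009).

\bibitem{VY} S.~A. Vavasis and Y.~Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Program. 74 (1996).

\bibitem{Virieux} J.~Virieux, \emph{P-SV wave propagation in heterogeneous media: velocity-stress finite-difference method}, Geophysics 51 (1986).

\bibitem{Vladu} A.~Vladu, \emph{Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices}, arXiv:2504.20619 (2025).

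\bibitem{Weiser} M.~Weiser, \emph{Interior point methods in function space}, SIAM J. Control Optim. 44 (2005).

\end{thebibliography}
\end{document}
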